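\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\e}{\epsilon}
\newcommand{\lm}{\lambda}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{On the Number of Blocks in Incoherent Unions of Orthobases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A union of two or more orthobases of $\CC^n$, divided into blocks of $r$ columns, has worst-case block coherence at least $\sqrt{r/n}$. Calderbank, Thompson and Xie attained this value with about $n^2/r^2$ blocks, and showed that no more than $2n^2$ blocks are possible. We show that the limit is $n(n+1)/r$, and we study how closely it can be approached. First, the limit is attained whenever $r$ is a power of two and $n\ge r^2$ is a power of $r$, and it is never attained when $r>\sqrt n$. Next, we use integer quaternions to come close to it for large blocks. If $r=p^s$ and $n=p^{s+2}$ with $p$ an odd prime, we obtain $c_s(n^2/r)(r/n)^{1/4}$ blocks, where $c_s>0$ depends only on $s$. In particular, for every $\e>0$ and infinitely many $r$, there can be $r^{1-\e}$ orthobases while $n/r$ is only polylogarithmic in $r$. Finally, we deduce that for every $C$ there is a constant $D$ such that $\RR^{Dr}$ contains $(\ln r)^C$ equi-isoclinic subspaces of dimension $r$ for all large $r$.
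\end{abstract}

\section{Introduction}\label{intro}

In block compressed sensing, a signal $x$ whose nonzero entries occupy a few blocks is to be found from measurements $y=Ax$. The sensing matrix is partitioned to match the signal,
$$A=\begin{bmatrix}A_1&A_2&\cdots&A_m\end{bmatrix},\qquad A_i\in\CC^{n\times r},\qquad A_i^*A_i=I,$$
and the basic recovery guarantees~\cite{eldar} are expressed through its \emph{worst-case block coherence}
$$\mu(A):=\max_{i\ne j}\|A_i^*A_j\|_2 .$$
Making $\mu(A)$ as small as possible for given $(m,n,r)$ is the same as finding an optimal Grassmann packing in the spectral distance~\cite{alternating}. We assume that $n\ge2r$, and we write
$$d:=n/r,\qquad \beta:=r/n .$$

Suppose that $A$ is a union of $k$ orthobases, each cut into $d$ blocks, so that $m=kd$. Once $k\ge2$, we have $\mu(A)\ge\sqrt{r/n}$~\cite{eldar,CTX}. This bound does not involve $k$, so one may hope to append many more orthobases at no cost in coherence. For $r$ dividing $n$, let
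$$M(n,r):=\max\big\{m:\ A\text{ is a union of orthobases of }\CC^n\text{ with }\mu(A)\le\sqrt{r/n}\big\}.$$

Calderbank, Thompson and Xie~\cite{CTX} proved that $M(n,r)\le2(n^2-1)$. Their construction is the Kronecker product of a set of mutually unbiased bases of $\CC^d$ with a unitary matrix, and it has at most $d(d+1)$ blocks. They drew attention to the distance between their packings and the available limits, and asked where the true limit lies. Recently, Designolle and Farkas~\cite[Proposition 6]{DF} gave a dimension count which yields $M(n,r)\le d(n^2-1)/(d-1)$, and which is still of order $n^2$. In the other direction, Kantor's quaternionic bases~\cite{kantor} gain a factor of about two over the Kronecker product when $r=2$, and Farkas, Kaniewski and Nayak~\cite{FKN} showed that $M(dr,r)$ is unbounded in $r$ for each $d$.

A companion problem goes back to Lemmens and Seidel~\cite{LS}. The column spaces of the blocks are \emph{equi-isoclinic} with parameter $\alpha<1$ if $A_i^*A_j$ is $\alpha$ times a unitary matrix whenever $i\ne j$. Let $v(r,n)$ be the largest number of equi-isoclinic $r$-dimensional subspaces of $\RR^n$. It is known that $v(r,2r)$ exceeds the Radon--Hurwitz number of $r$ by two, so it is $O(\ln r)$, and it equals $3$ for odd $r$~\cite{LS,RH}. Balla and Sudakov~\cite{BS} asked how $v(r,n)$ depends on $r$. Iverson and O~\cite{IO} recently lowered the constant in the quadratic upper bound, and they point out that very little is known when $n/r$ is a constant greater than two.

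We prove the following results.
\begin{enumerate}
\item We show that $M(n,r)\le n(n+1)/r$. Equality holds when $r$ is a power of two and $n\ge r^2$ is a power of $r$, and also when $r$ is a prime power and $n=r^3$. In these cases the frames are optimal Grassmann packings. Equality is impossible when $r>\sqrt n$.
\item Our main result is a construction for large blocks. For every odd prime $p$ and every $s\ge1$, with $r=p^s$ and $n=p^{s+2}$,
\begin{equation}\label{main_intro}
\frac{1}{12^3(24s)^{2s}}\Big(\frac rn\Big)^{1/4}\,\frac{n^2}{r}\ \le\ M(n,r)\ \le\ \frac{n(n+1)}{r}.
\end{equation}
For fixed $s$, the ratio between the upper and lower bounds falls from order $r^2$ to order $(n/r)^{1/4}$. If $s\to\infty$ with $\ln s=o(\ln p)$, then (\ref{main_intro}) gives $M(n,r)=n^{1+o(1)}$. In that regime the Kronecker product gives $n^{o(1)}$ blocks, while the earlier upper bounds allow $n^2$.
\item When $d$ is fixed, we obtain a number of orthobases of order $(\ln r)^{\log_2d}$ if $d$ is a power of two, and of order $(\ln r)^{\sqrt d-1}$ if $d$ is the square of an odd prime. Both statements hold for an infinite sequence of block sizes $r$.
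\item We deduce lower bounds on $v(r,n)$ which hold for all large $r$, with no divisibility conditions. For example, $v(r,5r)$ is at least of order $(\ln r)^2$, and any power of $\ln r$ is reached at some constant ratio $n/r$.
\end{enumerate}

Section~\ref{small} contains the upper bound and the frames which meet it. Section~\ref{large} treats large blocks and proves (\ref{main_intro}), and Section~\ref{fixed} treats fixed ratios. Equi-isoclinic subspaces are the subject of Section~\ref{EI}. Section~\ref{numerics} compares the old and new parameters.

\subsection{Applications}

Block orthogonal matching pursuit and mixed $\ell_2/\ell_1$ minimization recover every signal with fewer than $\frac12(1+1/\mu(A))$ active blocks~\cite{eldar}. Raising $m$ while holding $n$, $r$ and $\mu(A)$ fixed therefore extends the same guarantee to longer signals.

Our frames also have a meaning in quantum information. Let $P_i:=A_iA_i^*$, and let $A$ be a union of orthobases with $\mu(A)^2\le\beta$. As $j$ runs over an orthobasis not containing block $i$, the $d$ matrices $A_i^*P_jA_i$ sum to $I$, and each is at most $\beta I$. Hence
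\begin{equation}\label{MUM}
P_iP_jP_i=\beta P_i\qquad\text{for blocks $i$, $j$ in different orthobases.}
\end{equation}
Conversely, (\ref{MUM}) implies $\mu(A)^2\le\beta$. These relations define \emph{mutually unbiased measurements} in the sense of~\cite{tavakoli,FKN}. Thus $M(n,r)/d$ is the largest number of such measurements with $d$ outcomes in dimension $n$.

\subsection{Symplectic geometry and lattices: further background}

Several of our tools are borrowed. The upper bound is a degree-two linear programming argument. It is Levenshtein's bound~\cite{levenshtein} when $r=1$, and the method was carried over to Grassmannians by Bachoc~\cite{bachoc}, see also~\cite{BE}. The passage from isotropic subspaces of a finite symplectic space to subspaces of $\CC^n$ is due to Calderbank et al.~\cite{CCKS,CHRSS}. The finite configurations we need are the partial $m$-systems of Shult and Thas~\cite{ST}, and those used in Section~\ref{small} are classical. Our condition for equality extends to arbitrary unions of orthobases a nonexistence theorem of Hamilton and Mathon~\cite{HM} for symplectic $m$-systems.

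For large blocks, the published finite configurations that we know of are too small, see for example the tables in~\cite{ceria}. We build larger ones by reducing short lattice vectors modulo a prime. This idea was used by Conway, Kleidman and Wilson~\cite{CKW} to construct ovoids from the $E_8$ lattice, and our use of positivity in a small box follows Behrend~\cite{behrend}. An alternating form has no positivity to exploit. We get around this by starting from a quaternionic Hermitian form, which becomes symplectic only after reduction.

\section{The number of blocks}\label{blocks}

\subsection{Fundamental bounds and constructions for the number of blocks}\label{small}

\subsubsection{Bounds}

The upper bound applies to all frames, whether or not they are unions of orthobases. To treat both fields together, put $\kappa=1$ in the complex case and $\kappa=2$ in the real case. For Hermitian (respectively, real symmetric) matrices $X$ and $Y$, define
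$$K(X,Y):=(\tr XY)^2+\kappa\tr(XYXY).$$
Let $B_i:=P_i-\beta I$, which has trace zero. We need two facts about $K$, both verified in the Appendix.

\begin{lemma}[Properties of the kernel]\label{kernel}
(a) The kernel $K$ is positive semidefinite. In the complex case, $K(X,Y)$ is twice the Frobenius inner product of the restrictions of $X\otimes X$ and $Y\otimes Y$ to the symmetric subspace of $\CC^n\otimes\CC^n$.

(b) Let $\lm_1,\dots,\lm_r$ be the squared singular values of $A_i^*A_j$, where $i=j$ is allowed. Then
\begin{equation}\label{K_identity}
K(B_i,B_j)=E_{ij}-\gamma\tr(B_iB_j)-\kappa r\beta^2(1-\beta),
\end{equation}
where $\gamma:=r\beta+\kappa\beta(3-4\beta)>0$ and
$$E_{ij}:=\Big(\sum_a\lm_a\Big)\sum_a(\lm_a-\beta)+\kappa\sum_a\lm_a(\lm_a-\beta).$$
\end{lemma}

\begin{theorem}[Bound on the number of blocks]\label{upper}
If $\mu(A)\le\sqrt{r/n}$, then
\begin{equation}\label{upper_eq}
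m\le\frac{n(n+\kappa)}{\kappa r}.
\end{equation}
If equality holds, then $\mu(A)=\sqrt{r/n}$, and in the complex case $\sum_iB_i\otimes B_i$ acts on the symmetric subspace as the scalar $1-\beta$.
\end{theorem}

\begin{proof}
For $i\ne j$, every $\lm_a$ lies in $[0,\beta]$, so $E_{ij}\le0$. Moreover $E_{ii}=r(r+\kappa)(1-\beta)$ and $\sum_{i,j}\tr(B_iB_j)=\|\sum_iB_i\|_F^2\ge0$. Summing (\ref{K_identity}) over all pairs, we get
\begin{equation}\label{K_above}
\sum_{i,j}K(B_i,B_j)\le mr(1-\beta)\big(r+\kappa-\kappa m\beta^2\big).
\end{equation}
On the other hand, $K(B_i,I)=\kappa r(1-\beta)$ and $K(I,I)=n(n+\kappa)$. By Lemma~\ref{kernel}(a) and the Cauchy--Schwarz inequality,
\begin{equation}\label{K_below}
\sum_{i,j}K(B_i,B_j)\ge\frac{\kappa^2m^2r^2(1-\beta)^2}{n(n+\kappa)}.
\end{equation}
We compare (\ref{K_above}) with (\ref{K_below}) and divide by $mr(1-\beta)$ to obtain
$$r+\kappa\ \ge\ \kappa m\beta\Big(\beta+\frac{\kappa(1-\beta)}{n+\kappa}\Big)=\kappa m\beta\,\frac{r+\kappa}{n+\kappa},$$
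which is (\ref{upper_eq}).

Now suppose that equality holds. Then $E_{ij}=0$ for $i\ne j$, so every $\lm_a$ is $0$ or $\beta$. Since $mr>n$, the blocks are not all orthogonal, and so $\mu(A)^2=\beta$. In the complex case, equality in (\ref{K_below}) makes the restriction of $\sum_iB_i\otimes B_i$ a multiple of the identity. The multiple is $\sum_iK(B_i,I)/K(I,I)=1-\beta$.
\end{proof}

In particular, a frame meeting (\ref{upper_eq}) has the least block coherence among all frames of its size over the same field. For unions of orthobases, the complex bound reads $k\le n+1$, whatever the block size.

\subsubsection{Constructions}

Let $V$ be a finite vector space over $\FF_q$ with a nondegenerate alternating form $\omega$. We call nonzero subspaces $L_1,\dots,L_k$ of equal dimension an \emph{opposite system} if
$$L_i\subseteq L_i^\perp\quad\text{for all }i,\qquad L_j\cap L_i^\perp=\{0\}\quad\text{for all }i\ne j.$$
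Every frame in this paper comes from the next lemma. It is an instance of the framework of~\cite{CCKS,CHRSS}, and we give the short proof.

\begin{lemma}[Frames from opposite systems]\label{transfer}
Suppose that $|V|=n^2$, and that $V$ has an opposite system of $k$ subspaces, each of cardinality $d$. Then $M(n,n/d)\ge kd$.
\end{lemma}

\begin{proof}
Composing $\omega$ with the trace to the prime field does not change $L^\perp$ for any $\FF_q$-subspace $L$, so we may take $q=p$ to be prime. In a symplectic basis, $V=\FF_p^N\times\FF_p^N$ with $n=p^N$, and $\omega((a,b),(a',b'))=b\cdot a'-a\cdot b'$. Let $\zeta$ be a primitive $p$th root of unity. Index the standard basis of $\CC^n$ by $x\in\FF_p^N$, and set $W(a,b)e_x:=\zeta^{b\cdot x}e_{x+a}$. These matrices are unitary, $W(v)W(w)$ is a multiple of $W(v+w)$, and
$$W(v)W(w)=\zeta^{\omega(v,w)}W(w)W(v),\qquad \tr W(v)=0\quad(v\ne0).$$

Let $L$ belong to the system. The matrices $W(v)$ with $v\in L$ commute. Rescale those indexed by a basis of $L$ so that their $p$th powers are $I$. Their products then form a unitary representation $\rho$ of $L$ in which $\rho(v)$ is a multiple of $W(v)$. As $\chi$ runs over the characters of $L$, the matrices
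$$P_{L,\chi}:=\frac1d\sum_{v\in L}\chi(v)\rho(v)$$
are orthogonal projections which sum to $I$ and have trace $n/d$. Orthonormal bases of their ranges make up an orthobasis of $\CC^n$ with $d$ blocks.

Write $P=P_{L,\chi}$. Given $w\notin L^\perp$, choose $v\in L$ with $\omega(v,w)\ne0$. Since $\rho(v)$ acts as a scalar on the range of $P$,
$$PW(w)P=P\rho(v)W(w)\rho(v)^*P=\zeta^{\omega(v,w)}PW(w)P,$$
and so $PW(w)P=0$. This applies to every nonzero $w$ in any other member $L'$ of the system. Hence $PP_{L',\chi'}P=P/d$, which is (\ref{MUM}).
\end{proof}

We first apply the lemma to a spread of an elliptic quadric and to the Hermitian curve, see~\cite{ST}. The case $r=2$ of the result also follows from~\cite{kantor}.

\begin{theorem}[Complete unions of orthobases]\label{complete}
We have $M(n,r)=n(n+1)/r$ in each of the following cases:

(a) $r\ge2$ is a power of two and $n=r^N$ with $N\ge2$;

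(b) $r$ is a prime power and $n=r^3$.
\end{theorem}

\begin{proof}
Put $q=r$. By Theorem~\ref{upper} and Lemma~\ref{transfer}, it is enough to find an opposite system of $n+1$ subspaces of cardinality $n/q$ in a space of cardinality $n^2$.

(a) Let $V=\FF_{n^2}$ and $\KK=\FF_n$. Write $\bar x=x^n$, and let $\Tr$ be the trace from $\KK$ to $\FF_q$. The form $\omega(x,y)=\Tr(x\bar y+\bar xy)$ is alternating and nondegenerate. Let $U\subset\KK$ be the kernel of $\Tr$, and put $L_a=aU$ for each of the $n+1$ solutions of $a\bar a=1$. For $x,y\in U$,
$$\omega(ax,by)=\Tr(cxy),\qquad\text{where } c=g+g^{-1}\in\KK\text{ and } g=a/b.$$
If $a=b$ then $c=0$, so $L_a\subseteq L_a^\perp$. If $a\ne b$, then $g^2\ne1=g\bar g$, so $c\ne0$ and $g\notin\KK$. Suppose that $by\in L_a^\perp$ for some nonzero $y\in U$. Then $cy$ is a nonzero element of $\FF_q$, and so $\Tr(1/c)=0$. The trace of $1/c^2$ to $\FF_2$ therefore vanishes, which means that both roots of $t^2+t=1/c^2$ lie in $\KK$. But $t=g/c$ is a root, contradicting $g\notin\KK$.

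(b) Let $V=\FF_{q^2}^3$ with a nondegenerate Hermitian form $H$. Choose $\theta\ne0$ with $\theta^q=-\theta$, and let $\omega$ be the trace of $\theta H$ to $\FF_q$. This form is alternating and nondegenerate, and an $\FF_{q^2}$-subspace has the same orthogonal complement under $\omega$ as under $H$. There are $q^3+1$ one-dimensional $\FF_{q^2}$-subspaces on which $H$ vanishes. No two of them are orthogonal, because a nondegenerate form in dimension three cannot vanish on a two-dimensional subspace. They therefore form an opposite system.
\end{proof}

Replacing each block $X+\mathrm iY$ by $\left[\begin{smallmatrix}X&-Y\\Y&X\end{smallmatrix}\right]$, as in~\cite{hoggar}, doubles $n$ and $r$ and preserves (\ref{MUM}). So every construction in this paper has a real version. The real versions of Theorem~\ref{complete} meet (\ref{upper_eq}) with $\kappa=2$.

\subsection{Bounds and constructions for large blocks}\label{large}

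\subsubsection{Bounds}

The blocks in Theorem~\ref{complete} have at most $\sqrt n$ columns, and this cannot be avoided.

\begin{theorem}[No complete unions with large blocks]\label{obstruction}
If $M(n,r)=n(n+1)/r$, then $r\le\sqrt n$.
\end{theorem}

\begin{proof}
Take a union of $n+1$ orthobases satisfying (\ref{MUM}), the first of which consists of the blocks $1,\dots,d$. Let $\mathcal S$ be the range of $P_1$, and let $u,u'\in\mathcal S$ and $w,w'\in\mathcal S^\perp$. Apply $\sum_iB_i\otimes B_i$ to the symmetric vector $u'\otimes w'+w'\otimes u'$, and take the inner product with $u\otimes w$. By Theorem~\ref{upper},
\begin{equation}\label{polarized}
\sum_i(u^*B_iu')(w^*B_iw')+\sum_i(u^*B_iw')(w^*B_iu')=(1-\beta)(u^*u')(w^*w').
\end{equation}
By (\ref{MUM}), $u^*B_iu'=0$ for $i>d$. Since $B_1+\dots+B_d=0$, it follows that
$$\sum_i(u^*B_iu')B_i=(u^*u')\Big[(1-\beta)B_1-\beta\sum_{i=2}^dB_i\Big]=(u^*u')B_1 .$$
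The first sum in (\ref{polarized}) is thus $-\beta(u^*u')(w^*w')$, and we are left with
$$\sum_i\overline{(w'^*B_iu)}\,(w^*B_iu')=(u^*u')(w^*w').$$
Let $u$ and $w$ run over orthonormal bases of $\mathcal S$ and $\mathcal S^\perp$. The last identity says that the $m\times r(n-r)$ matrix with entry $w^*B_iu$ in row $i$ and column $(u,w)$ has orthonormal columns. Its first $d$ rows vanish, and the $d$ rows belonging to each of the other $n$ orthobases sum to zero. Comparing ranks gives $r^2(d-1)=r(n-r)\le n(d-1)$.
\end{proof}

\subsubsection{Constructions}

Although the bound cannot be met for large blocks, it can be approached. Let
$$\OO:=\ZZ+\ZZ\mathbf i+\ZZ\mathbf j+\ZZ\mathbf k$$
be the ring of quaternions with integer coordinates, and let $\OO_0$ be the set of its elements with real part zero. For $z,w\in\OO^s$, write $\langle z,w\rangle=\sum_l\bar z_lw_l$ and $|z|^2=\langle z,z\rangle$. To two points $(z,\tau)$ and $(w,\sigma)$ of $\OO^s\times\OO_0$ we attach the integer quaternion
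\begin{equation}\label{Delta}
\Delta:=|z|^2+|w|^2-2\langle z,w\rangle+\sigma-\tau
=|z-w|^2+\big(\sigma-\tau-2\,\mathrm{Im}\langle z,w\rangle\big).
\end{equation}
The term in parentheses has real part zero. If $\Delta=0$, then the real part forces $z=w$, and the remaining part forces $\tau=\sigma$. So $\Delta$ vanishes exactly when the two points coincide. The next lemma shows that we obtain a frame as soon as this property survives reduction modulo $p$.

\begin{lemma}[Reduction modulo a prime]\label{reduction}
Let $p$ be an odd prime, and let $\mathcal Z\subset\OO^s\times\OO_0$ be a finite set such that $p$ does not divide $|\Delta|^2$ for any two distinct points of $\mathcal Z$. Then $M(p^{s+2},p^s)\ge p^2|\mathcal Z|$.
\end{lemma}

\begin{proof}
Choose $a,b\in\FF_p$ with $a^2+b^2=-1$. The matrices
$$\pi(\mathbf i):=\begin{bmatrix}a&b\\b&-a\end{bmatrix},\qquad \pi(\mathbf j):=J:=\begin{bmatrix}0&1\\-1&0\end{bmatrix}$$
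anticommute and square to $-I$, so they define a ring homomorphism $\pi:\OO\to\FF_p^{2\times2}$. The images of $\mathbf i$, $\mathbf j$ and $\mathbf k$ have trace zero, and every $2\times2$ matrix $X$ of trace zero satisfies $X^TJ=-JX$. Hence, for all $\xi\in\OO$,
\begin{equation}\label{pi}
\pi(\xi)^TJ=J\pi(\bar\xi),\qquad \pi(\bar\xi)\pi(\xi)=|\xi|^2I .
\end{equation}

On $\OO^{s+2}$, with coordinates numbered $0,\dots,s+1$, consider the Hermitian form
$$H(x,y):=\bar x_0y_{s+1}+\bar x_{s+1}y_0-2\sum_{l=1}^s\bar x_ly_l .$$
Its coefficient matrix $G$ is a symmetric integer matrix which is invertible modulo $p$. So $G\otimes J$ is the matrix of a nondegenerate alternating form on $V=\FF_p^{2(s+2)}$. For $x\in\OO^{s+2}$, let $\Pi(x)$ be the $2(s+2)\times2$ matrix obtained by stacking $\pi(x_0),\dots,\pi(x_{s+1})$. By (\ref{pi}),
\begin{equation}\label{pairing}
\Pi(x)^T(G\otimes J)\,\Pi(y)=\sum_{l,l'}G_{ll'}\,\pi(x_l)^TJ\pi(y_{l'})=J\pi\big(H(x,y)\big).
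\end{equation}

For $(z,\tau)\in\mathcal Z$, put
$$x(z,\tau):=\big(1,\ z_1,\dots,z_s,\ |z|^2+\tau\big),$$
and let $L(z,\tau)\subset V$ be the column space of $\Pi(x(z,\tau))$. The top block of this matrix is $I$, so $L(z,\tau)$ has dimension two. Since $\bar\tau=-\tau$, we have $H(x(z,\tau),x(w,\sigma))=\Delta$. By (\ref{pairing}), the pairing between $L(z,\tau)$ and $L(w,\sigma)$ therefore has matrix $J\pi(\Delta)$. This is zero when the two points coincide. Otherwise it is invertible, by (\ref{pi}) and the hypothesis. The subspaces $L(z,\tau)$ thus form an opposite system, and Lemma~\ref{transfer} applies with $n=p^{s+2}$ and $d=p^2$.
\end{proof}

\begin{theorem}[Quaternion construction]\label{main}
Let $p$ be an odd prime, let $s\ge1$, and let $r=p^s$ and $n=p^{s+2}$. Then
$$M(n,r)\ \ge\ \frac{p^{s+7/2}}{12^3(24s)^{2s}}\ =\ \frac1{12^3(24s)^{2s}}\Big(\frac rn\Big)^{1/4}\frac{n^2}r .$$
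\end{theorem}

\begin{proof}
Let $R=\sqrt p/6$, and let $\mathcal Z$ consist of all $(z,\tau)$ with $|z|^2\le R$ and $|\tau|\le R$. For two distinct points of $\mathcal Z$, we know that $\Delta\ne0$. In (\ref{Delta}), the real part is at most $4R$, and the remaining part has modulus at most $|\sigma|+|\tau|+2|z||w|\le4R$. Hence
$$0<|\Delta|^2\le32R^2<p,$$
and Lemma~\ref{reduction} applies.

To count $\mathcal Z$, note that $[-t,t]$ contains at least $t$ integers for every $t>0$. We may choose each of the $4s$ coordinates of $z$ freely with modulus at most $\sqrt{R/(4s)}$, and each of the three coordinates of $\tau$ with modulus at most $R/2$. This gives
$$|\mathcal Z|\ge\Big(\frac R{4s}\Big)^{2s}\Big(\frac R2\Big)^3=\frac{p^s}{(24s)^{2s}}\cdot\frac{p^{3/2}}{12^3},$$
and multiplying by $p^2$ completes the proof.
\end{proof}

For comparison, the largest partial ovoids of symplectic spaces of dimensions six and eight listed in~\cite{ceria} can also be fed into Lemma~\ref{transfer}. They give order $n^{2/3}$ orthobases at $r=n^{2/3}$, and order $n^{3/4}$ at $r=n^{3/4}$. Theorem~\ref{main} gives order $n^{11/12}$ and $n^{15/16}$ respectively, against the limit of $n+1$.

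The dependence on $s$ is mild enough that $s$ may grow with $p$. The number of orthobases then stays nearly linear in the dimension, although each orthobasis has very few blocks.

\begin{corollary}[Polylogarithmic dimension ratio]\label{polylog}
Let $0<\e<1$ and $s\ge1$, let $p\ge(24s)^{2/\e}$ be prime, and let $r=p^s$ and $n=p^{s+2}$. Then there is a union of at least $r^{1-\e}$ orthobases of $\CC^n$ with $\mu(A)=\sqrt{r/n}$. For every $s$, the prime can be chosen so that $n/r\le4(24\ln r)^{4/\e}$.
\end{corollary}

\begin{proof}
We have $(24s)^{2s}\le r^\e$ and $p^{3/2}\ge24^3$, so Theorem~\ref{main} gives $M(n,r)/p^2\ge r^{1-\e}$. By Bertrand's postulate, we may take $p\le2(24s)^{2/\e}$. The last claim follows because $n/r=p^2$ and $s\le\ln r$.
\end{proof}

By Theorem~\ref{upper}, the number of orthobases for this choice of $p$ cannot exceed $r^{1+o(1)}$. A Kronecker product with the same dimensions has only polylogarithmically many.

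\subsection{Designs with a fixed dimension ratio}\label{fixed}

When $d=2$, condition (\ref{MUM}) says that the reflections $2P_i-I$ from different orthobases anticommute, which limits $k$ to $O(\ln r)$. The next result shows that logarithmic growth already fails at $d=4$, and that no fixed power of $\ln r$ is a bound for all $d$. Part (b) uses a set system familiar from the work of Frankl and Wilson~\cite{FW}.

\begin{theorem}[Fixed dimension ratio]\label{fixed_ratio}
(a) Let $d=2^h$ with $h\ge1$. For every $t\ge1$, we have $M(d^{th},d^{th-1})\ge d\,(2t)^h$.

(b) Let $p$ be an odd prime. For every $s\ge p$, we have $M(p^{s+2},p^s)\ge p^2\binom s{p-1}$.
\end{theorem}

\begin{proof}
(a) Let $\omega_0$ be the alternating form on $\FF_d^{2t}$ for which $\omega_0(e_a,e_b)=1$ whenever $a\ne b$. Its matrix squares to $I$ in characteristic two, so it is nondegenerate. Choose a basis $\theta_1,\dots,\theta_h$ of $\FF_d$ over $\FF_2$, and give $V=(\FF_d^{2t})^h$ the form $\omega=\theta_1\omega_0\oplus\dots\oplus\theta_h\omega_0$. For $x\in\{1,\dots,2t\}^h$, let $u_x=(e_{x_1},\dots,e_{x_h})$. If $x\ne y$, then
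$$\omega(u_x,u_y)=\sum_{l:\,x_l\ne y_l}\theta_l\ne0 .$$
The $(2t)^h$ lines $\FF_du_x$ form an opposite system, and we apply Lemma~\ref{transfer}.

(b) Let $\mathcal Z$ consist of the points $(z,0)$, where $z\in\{0,1\}^s$ has exactly $p-1$ ones. For two distinct points, $\Delta=|z-w|^2$ is twice an integer between $1$ and $p-1$. It is therefore prime to $p$, and we apply Lemma~\ref{reduction}.
\end{proof}

\section{Equi-isoclinic subspaces}\label{EI}

Suppose that $M(dr,r)\ge kd$. Select one block from each orthobasis, and pass to the real version. By (\ref{MUM}), this gives
\begin{equation}\label{select}
v(2r,2dr)\ge k .
\end{equation}
So far, $r$ has always been a prime power. For equi-isoclinic subspaces this restriction can be removed, because the subspaces need not fill out orthobases.

\begin{lemma}[Padding]\label{padding}
If $v(r_0,dr_0)\ge k$ and $r\ge kr_0$, then $v(r,(d+1)r)\ge k$.
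\end{lemma}

\begin{proof}
Let $A_1,\dots,A_k$ be orthonormal bases of the given subspaces, and let $\alpha$ be their parameter. The matrix $(1-\alpha)I+\alpha\mathbf 1\mathbf 1^T$ is positive definite, so there are unit vectors $f_1,\dots,f_k\in\RR^k$ with all mutual inner products equal to $\alpha$. Write $r=ar_0+b$ with $0\le b<r_0$. Let $A_i'$ be the block diagonal matrix made of $a$ copies of $A_i$ and $b$ copies of the column $f_i$. It has $r$ orthonormal columns, and $(A_i')^TA_j'$ is $\alpha$ times an orthogonal matrix for $i\ne j$. The number of rows is $adr_0+bk\le dr+r$.
\end{proof}

\begin{theorem}[Equi-isoclinic subspaces of every large dimension]\label{EI_theorem}
(a) For all $r\ge64$, we have $v(r,5r)\ge4\lfloor\log_{64}r\rfloor^2$.

(b) For every odd prime $p$ there is $c>0$ such that $v(r,(p^2+1)r)\ge c(\ln r)^{p-1}$ for all sufficiently large $r$.

(c) Let $0<\e<1/2$ and $D=\lfloor5(24\ln r)^{4/\e}\rfloor$. Then $v(r,Dr)\ge r^{1/2-\e}$ for all sufficiently large $r$, and $v(r,Dr)\ge\frac12r^{1-\e}$ for infinitely many $r$.
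\end{theorem}

\begin{proof}
(a) Let $t=\lfloor\log_{64}r\rfloor$. Theorem~\ref{fixed_ratio}(a) with $h=2$, together with (\ref{select}), gives $v(r_0,4r_0)\ge4t^2$ for $r_0=16^t/2$. Since $4t^2\le4^t$, we have $4t^2r_0\le r$, and Lemma~\ref{padding} applies.

(b) Let $s$ be the largest integer with $2(2p)^s\le r$. For large $r$, Theorem~\ref{fixed_ratio}(b) and (\ref{select}) give $v(r_0,p^2r_0)\ge\binom s{p-1}$ for $r_0=2p^s$. Lemma~\ref{padding} applies because $\binom s{p-1}\le2^s$. The claim follows since $s$ is asymptotic to $\ln r/\ln(2p)$.

(c) Choose a prime $p$ between $(24\ln r)^{2/\e}$ and twice this number, so that $p^2+1\le D$. Let $s$ be the largest integer with $2p^{2s}\le r$. For large $r$ we have $1\le s\le\ln r$. Put $r_0=2p^s$ and $k=\lceil p^{(1-\e)s}\rceil\le p^s$. Corollary~\ref{polylog} and (\ref{select}) give $v(r_0,p^2r_0)\ge k$, and $kr_0\le r$, so $v(r,Dr)\ge k$ by Lemma~\ref{padding}. The choice of $s$ implies $p^s>\sqrt{r/2}/p$. Hence $k\ge(r/2)^{(1-\e)/2}/p$, which exceeds $r^{1/2-\e}$ for large $r$.

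For the last assertion, take any $s\ge1$, choose $p$ as in the last sentence of Corollary~\ref{polylog}, and let $r=2p^s$. Then $p^2\le D$, and (\ref{select}) gives $v(r,Dr)\ge(r/2)^{1-\e}$.
\end{proof}

The same bounds hold over $\CC$, since a real family is also a complex one.

\section{Numerical examples}\label{numerics}

Table~\ref{exact} lists some values of $M(n,r)$ determined by Theorem~\ref{complete}. Alongside are the size $d(d+1)$ of the largest Kronecker product and the upper bound from~\cite{DF}. Table~\ref{exponents} gives the exponents of $n$ in the corresponding quantities as $n\to\infty$, along the sequences of dimensions covered by Theorems~\ref{complete} and~\ref{main}. Its last three rows are the cases $s=3$, $6$ and $18$.

\begin{table}[h]
\caption{Numbers of blocks at block coherence $\sqrt{r/n}$}\label{exact}
\centering
\begin{tabular}{|c|c||c|c|c|}\hline
$n$&$r$&Kronecker product&$M(n,r)$&Earlier upper bound\\\hline\hline
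27&3&90&252&819\\\hline
64&4&272&1040&4368\\\hline
64&8&72&520&4680\\\hline
256&16&272&4112&69904\\\hline
4096&64&4160&262208&17043520\\\hline
\end{tabular}
\end{table}

\begin{table}[h]
\caption{Exponents of $n$ in the bounds on $M(n,r)$}\label{exponents}
\centering
\begin{tabular}{|c||c|c|c|c|}\hline
$r$&Kronecker product&New construction&Theorem~\ref{upper}&Earlier upper bound\\\hline\hline
$n^{1/3}$&$4/3$&$5/3$&$5/3$&2\\\hline
$n^{1/2}$&$1$&$3/2$&$3/2$&2\\\hline
$n^{3/5}$&$0.8$&$1.3$&$1.4$&2\\\hline
$n^{3/4}$&$0.5$&$1.1875$&$1.25$&2\\\hline
$n^{9/10}$&$0.2$&$1.075$&$1.1$&2\\\hline
\end{tabular}
\end{table}

\section{Conclusion}

We have measured how far the Kronecker product construction for unions of orthobases can be improved. Its roughly $n^2/r^2$ blocks can be multiplied by at most about $r$. The full gain is realized in infinite families with $r\le\sqrt n$. For $r=p^s$ and $n=p^{s+2}$, with $p$ an odd prime and $s$ fixed, integer quaternions realize all of it except a factor of order $(n/r)^{1/4}$. The same methods show that the logarithmic count of equi-isoclinic subspaces at $n=2r$ does not persist at larger constant ratios.

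Three questions are left open. Can the factor $(n/r)^{1/4}$ be removed, or does Theorem~\ref{obstruction} reflect a stronger upper bound for large blocks? For fixed $d\ge3$, is $M(dr,r)$ bounded by a power of $\ln r$? Lastly, our frames are optimal among unions of orthobases, but their coherence exceeds the block Welch bound~\cite{LS,CTX} by the factor $\sqrt{(m-1)/(m-d)}$. Are there frames with comparably many blocks which meet that bound exactly?

\appendix[Proof of Lemma~\ref{kernel}]

(a) In the complex case, $Z\otimes Z$ preserves the symmetric subspace for every matrix $Z$, and its restriction has trace $\frac12[(\tr Z)^2+\tr Z^2]$. Taking $Z=XY$ gives the stated inner product.

In the real case, let $\Phi(X)$ be the orthogonal projection of the four-index tensor $X_{ab}X_{ce}$ onto the fully symmetric tensors. Its entries are
$$\Phi(X)_{abce}=\tfrac13\big(X_{ab}X_{ce}+X_{ac}X_{be}+X_{ae}X_{bc}\big).$$
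Therefore
$$\langle\Phi(X),\Phi(Y)\rangle=\sum_{a,b,c,e}\Phi(X)_{abce}Y_{ab}Y_{ce}=\tfrac13\big[(\tr XY)^2+2\tr(XYXY)\big].$$
In both cases $K$ is a Gram kernel, so it is positive semidefinite.

(b) Put $S_1=\sum_a\lm_a=\tr(P_iP_j)$ and $S_2=\sum_a\lm_a^2=\tr(P_iP_jP_iP_j)$. Since $\beta n=r$, we have $g:=\tr(B_iB_j)=S_1-r\beta$, and so
\begin{equation}\label{first}
g^2=S_1(S_1-r\beta)-r\beta g .
\end{equation}
Next, expand $\tr(B_iB_jB_iB_j)$ according to the number of factors $-\beta I$. This gives
\begin{align}
\tr(B_iB_jB_iB_j)&=S_2-4\beta S_1+\beta^2(4S_1+2r)-4\beta^3r+\beta^4n\nonumber\\
&=(S_2-\beta S_1)-\beta(3-4\beta)g-r\beta^2(1-\beta),\label{second}
\end{align}
where the second line uses $S_1=g+r\beta$. Adding $\kappa$ times (\ref{second}) to (\ref{first}) yields (\ref{K_identity}). Finally, $\gamma>0$ because $\beta\le1/2$.\hfill$\square$

\begin{thebibliography}{99}

\bibitem{eldar} Y.~C. Eldar, P.~Kuppinger and H.~B\"olcskei, ``Block-sparse signals: uncertainty relations and efficient recovery,'' \emph{IEEE Trans. Signal Process.}, vol.~58, 2010.

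\bibitem{alternating} I.~S. Dhillon, R.~W. Heath Jr., T.~Strohmer and J.~A. Tropp, ``Constructing packings in Grassmannian manifolds via alternating projection,'' \emph{Experiment. Math.}, vol.~17, 2008.

\bibitem{CTX} R.~Calderbank, A.~Thompson and Y.~Xie, ``On block coherence of frames,'' arXiv:1307.7544, 2013.

\bibitem{DF} S.~Designolle and M.~Farkas, ``$k$-fold unbiased measurements and maximal incompatibility,'' arXiv:2609.20728, 2026.

\bibitem{kantor} W.~M. Kantor, ``Quaternionic line-sets and quaternionic Kerdock codes,'' \emph{Linear Algebra Appl.}, vol.~226--228, 1995.

\bibitem{FKN} M.~Farkas, J.~Kaniewski and A.~Nayak, ``Mutually unbiased measurements, Hadamard matrices, and superdense coding,'' arXiv:2204.11886, 2022.

\bibitem{LS} P.~W.~H. Lemmens and J.~J. Seidel, ``Equi-isoclinic subspaces of Euclidean spaces,'' \emph{Indag. Math.}, vol.~35, 1973.

\bibitem{RH} M.~Fickus, E.~Gomez-Leos and J.~W. Iverson, ``Radon--Hurwitz Grassmannian codes,'' arXiv:2404.06417, 2024.

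\bibitem{BS} I.~Balla and B.~Sudakov, ``Equiangular subspaces in Euclidean spaces,'' arXiv:1703.05048, 2017.

\bibitem{IO} J.~W. Iverson and K.~R. O, ``Dimension-counting bounds for equi-isoclinic subspaces,'' arXiv:2511.20642, 2025.

\bibitem{tavakoli} A.~Tavakoli, M.~Farkas, D.~Rosset, J.-D. Bancal and J.~Kaniewski, ``Mutually unbiased bases and symmetric informationally complete measurements in Bell experiments,'' \emph{Sci. Adv.}, vol.~7, 2021.

\bibitem{levenshtein} V.~I. Levenshtein, ``Bounds on the maximal cardinality of a code with bounded modulus of the inner product,'' \emph{Soviet Math. Dokl.}, vol.~25, 1982.

\bibitem{bachoc} C.~Bachoc, ``Linear programming bounds for codes in Grassmannian spaces,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, 2006.

\bibitem{BE} C.~Bachoc and M.~Ehler, ``Tight $p$-fusion frames,'' \emph{Appl. Comput. Harmon. Anal.}, vol.~35, 2013.

\bibitem{CCKS} A.~R. Calderbank, P.~J. Cameron, W.~M. Kantor and J.~J. Seidel, ``$\ZZ_4$-Kerdock codes, orthogonal spreads, and extremal Euclidean line-sets,'' \emph{Proc. London Math. Soc.}, vol.~75, 1997.

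\bibitem{CHRSS} A.~R. Calderbank, R.~H. Hardin, E.~M. Rains, P.~W. Shor and N.~J.~A. Sloane, ``A group-theoretic framework for the construction of packings in Grassmannian spaces,'' \emph{J. Algebraic Combin.}, vol.~9, 1999.

\bibitem{ST} E.~E. Shult and J.~A. Thas, ``$m$-systems of polar spaces,'' \emph{J. Combin. Theory Ser. A}, vol.~68, 1994.

\bibitem{HM} N.~Hamilton and R.~Mathon, ``Existence and non-existence of $m$-systems of polar spaces,'' \emph{European J. Combin.}, vol.~22, 2001.

\bibitem{ceria} M.~Ceria, J.~De Beule, F.~Pavese and V.~Smaldore, ``On large partial ovoids of symplectic and Hermitian polar spaces,'' arXiv:2203.04553, 2022.

\bibitem{CKW} J.~H. Conway, P.~B. Kleidman and R.~A. Wilson, ``New families of ovoids in $O_8^+$,'' \emph{Geom. Dedicata}, vol.~26, 1988.

\bibitem{behrend} F.~A. Behrend, ``On sets of integers which contain no three terms in arithmetical progression,'' \emph{Proc. Natl. Acad. Sci. USA}, vol.~32, 1946.

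\bibitem{hoggar} S.~G. Hoggar, ``New sets of equi-isoclinic $n$-planes from old,'' \emph{Proc. Edinburgh Math. Soc.}, vol.~20, 1977.

\bibitem{FW} P.~Frankl and R.~M. Wilson, ``Intersection theorems with geometric consequences,'' \emph{Combinatorica}, vol.~1, 1981.

\end{thebibliography}

\end{document}
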